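\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathsf E}
\newcommand{\F}{\mathscr F}
\newcommand{\tp}{^{\mathrm t}}
\newcommand{\ii}{\mathrm i}

\title{A Short Proof of the Limit Theorems for a Recursive\\
Stochastic Algorithm by an Exact Differential Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic approximation algorithm with step size $1/n$ has three
kinds of fluctuations, according to the spectrum of the derivative of
its regression function. Zhang (2016) described all three for an
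arbitrary Jordan structure, with a random limiting covariance and no
more than the Lindeberg condition on the noise. His argument depends
on estimates for long products of random and deterministic matrices.
In this paper, we prove the same theorems, under the same hypotheses,
without any such product. After the running mean of the noise is
subtracted, the algorithm solves an ordinary differential equation
exactly. One convolution inequality then controls the nonlinearity in
all three cases, and the almost sure expansion in the slow case
follows by dominated convergence.
\end{abstract}

\section{Introduction}

Stochastic approximation (SA) is a standard tool for studying
recursive estimators, urn models, adaptive clinical trials and random
walks with memory. Accounts of the theory are given by Duflo (1997)
and Kushner and Yin (2003). We study the algorithm
\begin{equation}\label{model}
\theta_{n+1}=\theta_n-\frac{h(\theta_n)}{n+1}
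 +\frac{\Delta M_{n+1}+r_{n+1}}{n+1},\qquad n\ge0.
\end{equation}
Here the $\theta_n$ are random row vectors in $\mathbb R^d$, the map
$h:\mathbb R^d\to\mathbb R^d$ is the regression function, $(M_n)$ is a
martingale for a filtration $(\F_n)$ with $M_0=0$, and the $r_n$ are
remainders. Suppose that $\theta_n$ converges to a zero $\theta^*$ of
$h$, and let $\rho>0$ be the smallest real part of an eigenvalue of
$H=Dh(\theta^*)$.

For $\rho>1/2$, asymptotic normality at rate $\sqrt n$ is classical;
see Fabian (1968). In one dimension, the cases $\rho=1/2$ and
$\rho<1/2$ were studied by Major and R\'ev\'esz (1973) and later by
Renlund (2011). Zhang (2016) settled these two cases for a general
matrix $H$, where Jordan blocks produce powers of $\log n$ and complex
eigenvalues produce oscillations. These are the main results of his
paper (Theorems 2.1 and 2.2 there), and his Theorem 2.3 is the
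companion result for $\rho>1/2$. Recently, Ngoc and Nguyen (2026)
obtained finer joint limits for random walks that correspond to a
linear $h$, assuming bounded moments of order greater than two. For
the nonlinear theorems in full generality, we know of no proof other
than Zhang's.

That proof writes $h(\theta_n)=(\theta_n-\theta^*)H_{n+1}$ with random
matrices $H_n\to H$. It needs a four-part proposition that bounds and
compares the matrices
\[
\prod_{j=m+1}^n\Big(I_d-\frac{H_j}{j}\Big),\qquad
\prod_{j=m+1}^n\Big(I_d-\frac{H}{j}\Big),\qquad
\Big(\frac mn\Big)^{H}.
\]
For $\rho\le1/2$ the recursion is solved twice, once with each
product. For $\rho<1/2$ the Jordan blocks are then treated in three
separate cases. For $\rho>1/2$ the random products are not adapted,
and a further argument removes them from the martingale sum.

The purpose of this paper is to give a proof in which none of these
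steps occurs. We observe that the continuous running mean of
$\theta_k-h(\theta_k)$ differs from $\theta_n$ by the running mean of
the noise, and solves a differential equation in the time $\log n$.
Variation of constants therefore gives an exact formula for $\theta_n$
whose only kernel is $e^{-sH}$. All three theorems are read from this
formula. Apart from textbook inequalities and convergence theorems,
the only result quoted is the martingale central limit theorem (CLT),
which Zhang also uses.

The ingredients have precedents. For a scalar linear recursion,
passing to running means is the device that proves a lemma of Fabian
(1968); see Renlund (2011, Corollary 1). Walk (1977) treated the
Robbins--Monro process as a transform of the partial sums of its
noise, and Kersting (1977) approximated its paths by weighted sums.
Our handling of the differential equation follows the classical
perturbation theory of linear systems (Coddington and Levinson, 1955,
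Chapter 13). From Zhang's proof we keep the reduction to a martingale
array, the use of the threshold $\sqrt k$ in the Lindeberg condition,
and the computation of the critical covariance from the leading term
of $e^{-sH}$.

In the next section, we state and prove the three theorems. The facts
that concern only $H$ and the martingale are proved in the Appendix.
Zhang's Gaussian approximation and his applications to urns are not
discussed here.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $A\tp$ is
the transpose and $A^\dagger$ the conjugate transpose of $A$, and
$t^A=e^{A\log t}$. A relation holds ``in $L_1$'' if the variables are
integrable and it holds for the norm $\E\|\cdot\|$. For a random
matrix $\Sigma$, the convergence $X_n\to N(0,\Sigma)$ is \emph{stable}
if
\[
\E\big[Z e^{\ii X_nt\tp}\big]\to\E\big[Ze^{-t\Sigma t\tp/2}\big]
\]
for all $t\in\mathbb R^d$ and all bounded random variables $Z$. This
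property is unchanged if $o_P(1)$ is added to $X_n$.

\section{Central Limit Theorems}

The hypotheses below are those of Zhang (2016). We begin with the
regression function.

\begin{assumption}\label{A:diff}
There is a real matrix $H$, all of whose eigenvalues have positive
real part, such that $h(\theta^*)=0$ and
$h(\theta)=(\theta-\theta^*)H+o(\|\theta-\theta^*\|)$ as
$\theta\to\theta^*$.
\end{assumption}

Let $T^{-1}HT=\mathrm{diag}(J_1,J_2,\dots)$ be a Jordan form, where
$J_a$ has order $\nu_a$, eigenvalue $\lambda_a$ and ones above the
diagonal. Put
\[
\rho=\min_a\mathrm{Re}\,\lambda_a,\qquad
\nu=\max\{\nu_a:\mathrm{Re}\,\lambda_a=\rho\},\qquad
\mathcal D=\{a:\mathrm{Re}\,\lambda_a=\rho,\ \nu_a=\nu\},
\]
and $\omega_a=\mathrm{Im}\,\lambda_a$. Let $c_a$ be the first column
of $T$ and $\ell_a$ the last row of $T^{-1}$ belonging to block $a$.
Thus $Hc_a=\lambda_ac_a$ and $\ell_aH=\lambda_a\ell_a$.

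For $\rho\le1/2$ the linearization must hold with a rate.

\begin{assumption}\label{A:holder}
Assumption \ref{A:diff} holds with the error term
$o(\|\theta-\theta^*\|^{1+\epsilon})$ for some $\epsilon>0$.
\end{assumption}

The last assumption concerns the noise. Write
$V_k=\E[(\Delta M_k)\tp\Delta M_k\mid\F_{k-1}]$.

\begin{assumption}\label{A:noise}
For every $\eta>0$,
\begin{equation}\label{lindeberg}
L_n(\eta):=\frac1n\sum_{k=1}^n
\E\big[\|\Delta M_k\|^2\,\mathbb I\{\|\Delta M_k\|\ge\eta\sqrt n\}
\mid\F_{k-1}\big]\to0\quad\text{a.s. or in }L_1,
\end{equation}
and there is a random positive semidefinite matrix $\Gamma$ with
\begin{equation}\label{variance}
\frac1n\sum_{k=1}^nV_k\to\Gamma\quad\text{a.s. or in }L_1.
\end{equation}
\end{assumption}

Set
\[
B=H-\tfrac12I_d,\qquad
\Sigma(u)=\int_0^u(e^{-sB})\tp\,\Gamma\,e^{-sB}\,ds.
\]
The two main theorems treat $\rho=1/2$ and $\rho<1/2$.

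\begin{theorem}\label{T:critical}
Let $\theta_n\to\theta^*$ a.s., and let Assumptions \ref{A:holder} and
\ref{A:noise} hold with $\rho=1/2$. Suppose that either
\begin{equation}\label{rcrit1}
\sum_{k=1}^nr_k=o\big(\sqrt{n/\log n}\big)\quad\text{a.s.}
\end{equation}
or
\begin{equation}\label{rcrit2}
\sum_{k=1}^n\frac{\|r_k\|}{\sqrt k}=o\big(\sqrt{\log n}\big)
\quad\text{a.s. or in }L_1.
\end{equation}
Then $\Sigma=\lim_{u\to\infty}u^{1-2\nu}\Sigma(u)$ exists, and
\[
\frac{\sqrt n}{(\log n)^{\nu-1/2}}(\theta_n-\theta^*)
\to N(0,\Sigma)\quad\text{stably}.
\]
Explicitly,
\begin{equation}\label{sigma}
\Sigma=\frac1{((\nu-1)!)^2(2\nu-1)}
\sum_{a,b\in\mathcal D:\ \lambda_a=\lambda_b}
(c_a^\dagger\Gamma c_b)\,\ell_a^\dagger\ell_b .
\end{equation}
Equivalently, for each pair $(a,b)$ in this sum, $T^\dagger\Sigma T$
has the entry $c_a^\dagger\Gamma c_b/[((\nu-1)!)^2(2\nu-1)]$ in
position $(\nu_1+\dots+\nu_a,\ \nu_1+\dots+\nu_b)$, and its other
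entries vanish.
\end{theorem}

\begin{theorem}\label{T:slow}
Let $\theta_n\to\theta^*$ a.s., and let Assumption \ref{A:holder} hold
with $0<\rho<1/2$. Suppose that
\begin{gather}
\sum_{k=1}^nV_k=O(n)\quad\text{a.s. or in }L_1,\label{varbound}\\
\sum_{k=1}^nr_k=o(n^{1-\rho-\delta_0})
\quad\text{a.s. for some }\delta_0>0.\label{rslow}
\end{gather}
Then, for some complex random variables $\xi_a$,
\[
\frac{n^\rho}{(\log n)^{\nu-1}}(\theta_n-\theta^*)
-\sum_{a\in\mathcal D}e^{-\ii\omega_a\log n}\,\xi_a\ell_a\to0
\quad\text{a.s.}
\]
\end{theorem}

The same argument covers the classical case, in which
differentiability is enough.

\begin{theorem}\label{T:fast}
Let $\theta_n\to\theta^*$ a.s., and let Assumptions \ref{A:diff} and
\ref{A:noise} hold with $\rho>1/2$. If
\begin{equation}\label{rfast}
\sum_{k=1}^nr_k=o(\sqrt n)\quad\text{a.s. or in }L_1,
\end{equation}
then $\sqrt n(\theta_n-\theta^*)\to N(0,\Sigma)$ stably, with
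$\Sigma=\Sigma(\infty)$.
\end{theorem}

\begin{remark}
The convergence of $\theta_n$ is used only path by path. If it is not
assumed, the proofs give the same conclusions on the event
$\{\theta_n\to\theta^*\}$. For stable convergence, this means that $Z$
is required to vanish outside that event.
\end{remark}

Zhang's almost sure rate is a by-product.

\begin{corollary}\label{C:rate}
Let $\theta_n\to\theta^*$ a.s., and let Assumption \ref{A:diff} and
\eqref{varbound} hold. If $n^{-1}\sum_{k\le n}r_k=O(n^{-\beta})$ a.s.\
for every $\beta<\min(\rho,1/2)$, then
$\theta_n-\theta^*=O(n^{-\beta})$ a.s.\ for every such $\beta$.
\end{corollary}

\bigskip
We turn to the proofs, beginning with the part that they share.
Translate so that $\theta^*=0$. In this section, $C$ is a finite
constant that may depend on the sample path. Whenever $n$ and $u$
occur together, $u=\log n$.

The exponential of a Jordan block is $e^{-sJ_a}=e^{-\lambda_as}$ times
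a matrix polynomial in $s$, whose highest term is
$(-s)^{\nu_a-1}/(\nu_a-1)!$ in the upper right corner. Hence, as
$s\to\infty$,
\begin{equation}\label{jordan}
e^{-sH}=e^{-\rho s}s^{\nu-1}\big(\Phi(s)+o(1)\big),\qquad
\Phi(s)=\frac{(-1)^{\nu-1}}{(\nu-1)!}
\sum_{a\in\mathcal D}e^{-\ii\omega_as}c_a\ell_a .
\end{equation}
In particular, $\|e^{-sH}\|\le Ce^{-\rho s}(1+s)^{\nu-1}$ for $s\ge0$.

For a sequence $(y_k)_{k\ge1}$, let
$\bar y(u)=e^{-u}\sum_{k\le e^u}y_k$, $u\ge0$, be its running mean. We
write $\bar m$ for the running mean of $(\Delta M_k)$. For every
scalar or matrix function $F$ of class $C^1$,
\begin{equation}\label{sum}
\sum_{k=1}^n\frac{y_k}{k}F\Big(\log\frac nk\Big)
=\bar y(u)F(0)+\int_0^u\bar y(v)\,(F+F')(u-v)\,dv .
\end{equation}
Indeed, $e^{-v}(F+F')(u-v)$ is the derivative of $-e^{-v}F(u-v)$, so
the coefficients of $y_k$ on the two sides agree.

\medskip\noindent\emph{The differential equation.}
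Multiplying \eqref{model} by $n+1$ and summing gives
\begin{equation}\label{summed}
n\theta_n=\sum_{k=0}^{n-1}\big(\theta_k-h(\theta_k)\big)
+M_n+\sum_{k=1}^nr_k .
\end{equation}
For $u\ge0$ define
\[
x(u)=\theta_{\lfloor e^u\rfloor},\qquad
z(u)=e^{-u}\int_0^{e^u}
\big(\theta_{\lfloor s\rfloor}-h(\theta_{\lfloor s\rfloor})\big)\,ds,
\qquad w=x-z,\qquad q=h(x)-xH .
\]
By \eqref{summed},
\begin{equation}\label{w}
w(u)=\bar m(u)+\bar r(u)+e^{-u}(e^u-\lfloor e^u\rfloor)\,h(x(u)).
\end{equation}
The last term is $O(e^{-u})$ and vanishes at $u=\log n$. The function
$z$ is continuous and piecewise $C^1$, and
\[
z'=-z+x-h(x)=-zH+g,\qquad\text{where}\quad g=w(I_d-H)-q .
\]
Variation of constants yields the basic formula
\begin{equation}\label{basic}
x(u)=w(u)+z(0)e^{-uH}+\int_0^ug(v)e^{-(u-v)H}\,dv .
\end{equation}

\medskip\noindent\emph{The nonlinear term.}
Fix $p\ge1$ and $\beta<\rho$, and let
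$\|f\|_u=\big(\int_0^u\|e^{\beta v}f(v)\|^p\,dv\big)^{1/p}$. The
kernel $e^{\beta s}e^{-sH}$ decays exponentially, so \eqref{basic} and
Young's convolution inequality give
$\|x\|_u\le C(1+\|w\|_u+\|q\|_u)$, with $C$ independent of $u$. Since
$q(v)=o(\|x(v)\|)$, for every $\eta>0$ there is $C_\eta$ such that
\begin{equation}\label{qsmall}
\|q\|_u\le C_\eta+\eta\|x\|_u\qquad(u\ge0).
\end{equation}
These norms are finite for finite $u$. Taking $\eta=1/(2C)$ and
enlarging $C$, we obtain
\begin{equation}\label{xbyw}
\|x\|_u\le C(1+\|w\|_u)\qquad(u\ge0).
\end{equation}
Under Assumption \ref{A:holder}, $\|q(v)\|\le\|x(v)\|^{1+\epsilon}$
for large $v$. The choice $p=1+\epsilon$, $\beta=\rho/p$ in
\eqref{xbyw} then shows that
\begin{equation}\label{qint}
w(u)=O(e^{-\gamma u})\ \text{ for all }\gamma<\rho
\quad\Longrightarrow\quad
\int_0^\infty e^{\rho v}\|q(v)\|\,dv<\infty .
\end{equation}

\begin{proof}[\textsc{Proof of Theorems \ref{T:critical} and
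\ref{T:fast}}]
By \eqref{sum} with $F(s)=e^{-sH}$, the terms of \eqref{basic} that
come from $\bar m$ through \eqref{w} add up to
\begin{equation}\label{zeta}
\zeta_n=\sum_{k=1}^n\frac{\Delta M_k}{k}\Big(\frac kn\Big)^H .
\end{equation}
Propositions \ref{P:matrix} and \ref{P:mart}(ii) show that $\zeta_n$
has the asserted limit law. It remains to bound the other terms, for
which
\begin{equation}\label{error}
\|\theta_n-\zeta_n\|\le\|\bar r(u)\|+C\|e^{-uH}\|
+C\int_0^u\big(\|\bar r(v)\|+e^{-v}+\|q(v)\|\big)
\|e^{-(u-v)H}\|\,dv .
\end{equation}
Proposition \ref{P:mart}(i) is available, since \eqref{variance}
implies \eqref{varbound}.

Let $\rho=1/2$. We claim that
\[
R(u):=e^{u/2}\|\bar r(u)\|+\int_0^ue^{v/2}\|\bar r(v)\|\,dv
\]
is $o_P(\sqrt u)$, and is a.s.\ $O(e^{\delta u})$ for every
$\delta>0$. Under \eqref{rcrit1} this holds because
$e^{v/2}\bar r(v)=o(v^{-1/2})$. Under \eqref{rcrit2}, apply
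\eqref{sum} with $y_k=\|r_k\|$ and $F(s)=e^{-s/2}$ to get
$R(u)\le2\sum_{k\le n}\|r_k\|/\sqrt k$, and use Lemma \ref{L:growth}
for the almost sure bound in the $L_1$ case.

The claim, \eqref{w} and Proposition \ref{P:mart}(i) give the
hypothesis of \eqref{qint}. Therefore \eqref{error} yields
\[
\sqrt n\,\|\theta_n-\zeta_n\|\le C(1+u)^{\nu-1}\big(1+R(u)\big)
=o_P(u^{\nu-1/2}),
\]
which proves Theorem \ref{T:critical}.

Let $\rho>1/2$. Take $p=1$ and $\beta=\frac12+\alpha<\min(\rho,1)$
with $\alpha>0$. Then $\|\bar r\|_u=o_P(e^{\alpha u})$ by
\eqref{rfast}, and $\|\bar m\|_u=O_P(e^{\alpha u})$ by Proposition
\ref{P:mart}(i). Thus $\|x\|_u=O_P(e^{\alpha u})$ by \eqref{xbyw}, and
$\|q\|_u=o_P(e^{\alpha u})$ by \eqref{qsmall}. As
$\|e^{-sH}\|\le Ce^{-\beta s}$, \eqref{error} yields
\[
\sqrt n\,\|\theta_n-\zeta_n\|\le\sqrt n\,\|\bar r(u)\|
+Ce^{-\alpha u}\big(1+\|\bar r\|_u+\|q\|_u\big)=o_P(1),
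\]
which proves Theorem \ref{T:fast}.
\end{proof}

\begin{proof}[\textsc{Proof of Theorem \ref{T:slow}}]
By \eqref{w}, \eqref{rslow} and Proposition \ref{P:mart}(i),
$w(u)=O(e^{-(\rho+\delta)u})$ a.s.\ for some $\delta>0$. Hence
$e^{\rho v}g(v)$ is integrable on $[0,\infty)$, by \eqref{qint}. By
\eqref{jordan}, the difference
\[
u^{1-\nu}e^{\rho(u-v)}e^{-(u-v)H}\,\mathbb I\{v\le u\}-\Phi(u-v)
\]
is bounded for $u\ge1$, $v\ge0$, and tends to $0$ as $u\to\infty$ for
each fixed $v$. Dominated convergence in \eqref{basic} gives
\[
u^{1-\nu}e^{\rho u}x(u)
=z(0)\Phi(u)+\int_0^\infty e^{\rho v}g(v)\Phi(u-v)\,dv+o(1).
\]
This is the assertion, with
\[
\xi_a=\frac{(-1)^{\nu-1}}{(\nu-1)!}
\Big(z(0)+\int_0^\infty e^{\lambda_av}g(v)\,dv\Big)c_a .\qedhere
\]
\end{proof}

\begin{proof}[\textsc{Proof of Corollary \ref{C:rate}}]
By \eqref{w} and Proposition \ref{P:mart}(i), $w(u)=O(e^{-\beta u})$
for all $\beta<\min(\rho,1/2)$. For such $\beta$ and $p=1$,
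\eqref{xbyw} and \eqref{qsmall} give $\sup_u\|g\|_u<\infty$. Then
$x(u)=O(e^{-\beta u})$ by \eqref{basic}.
\end{proof}

\appendix
\section{Auxiliary results for matrices and martingales}

The algorithm plays no part in this appendix, and the constants $C$
are deterministic.

\begin{proposition}\label{P:matrix}
If $\rho=1/2$, then $u^{1-2\nu}\Sigma(u)$ converges to the matrix
$\Sigma$ described in Theorem \ref{T:critical}.
\end{proposition}

\begin{proof}
The matrix $e^{-sB}$ is real, so by \eqref{jordan} the integrand of
$\Sigma(u)$ equals
$s^{2\nu-2}\big(\Phi(s)^\dagger\Gamma\Phi(s)+o(1)\big)$. By the
Riemann--Lebesgue lemma,
\[
u^{1-2\nu}\int_0^us^{2\nu-2}e^{\ii(\omega_a-\omega_b)s}\,ds
=\int_0^1s^{2\nu-2}e^{\ii(\omega_a-\omega_b)us}\,ds
\to\frac{\mathbb I\{\omega_a=\omega_b\}}{2\nu-1}.
\]
This gives \eqref{sigma}. The entries of $T^\dagger\Sigma T$ follow,
because $\ell_aT$ is the coordinate vector of index
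$\nu_1+\dots+\nu_a$.
\end{proof}

\begin{lemma}\label{L:growth}
If $0\le Y_1\le Y_2\le\cdots$ and $\E Y_n=O(n^c)$ with $c\ge0$, then
$Y_n=O(n^{c+\delta})$ a.s.\ for every $\delta>0$.
\end{lemma}

\begin{proof}
The series $\sum_j2^{-j(c+\delta)}Y_{2^j}$ has finite mean, so its
terms are a.s.\ bounded. Monotonicity extends the bound to all $n$.
\end{proof}

We use the martingale CLT in the following form (Hall and Heyde, 1980,
Theorem 3.2 and Corollary 3.1). For each $n$, let $X_{nk}$, $k\le n$,
be real square integrable martingale differences for the filtration
$(\F_k)$. Suppose that
\begin{equation}\label{HH}
\sum_{k=1}^n\E[X_{nk}^2\mid\F_{k-1}]\overset P\to\tau^2,\qquad
\sum_{k=1}^n\E[X_{nk}^2\,\mathbb I\{|X_{nk}|\ge\varepsilon\}
\mid\F_{k-1}]\overset P\to0
\end{equation}
for a finite random variable $\tau^2$ and all $\varepsilon>0$. Then
$\sum_kX_{nk}\to N(0,\tau^2)$ stably.

\begin{proposition}\label{P:mart}
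{\rm(i)} Under \eqref{varbound}, for every $\alpha>0$,
\[
\bar m(u)=O(e^{-(1/2-\alpha)u})\quad\text{a.s.},\qquad
\int_0^ue^{(1/2+\alpha)v}\|\bar m(v)\|\,dv=O_P(e^{\alpha u}).
\]
{\rm(ii)} Let Assumption \ref{A:noise} hold and let $\rho\ge1/2$. Put
$\sigma_n=(\log n)^{\nu-1/2}$ if $\rho=1/2$, and $\sigma_n=1$
otherwise. Then the sum \eqref{zeta} satisfies
$\sqrt n\,\zeta_n/\sigma_n\to N(0,\Sigma)$ stably, where
$\Sigma=\lim_n\sigma_n^{-2}\Sigma(\log n)$.
\end{proposition}

\begin{proof}
We may assume that $\E\|M_n\|^2\le Kn$ for a constant $K$. This is
automatic if the hypothesis on $\sum V_k$ holds in $L_1$. If it holds
a.s., multiply $\Delta M_k$ by the indicator of
\[
A_k=\Big\{\sum_{i\le j}\operatorname{tr}V_i\le Kj
\ \text{ for all }j\le k\Big\}\in\F_{k-1}.
\]
The new martingale satisfies the bound. It equals $M$ on
$A=\bigcap_kA_k$, and outside $A$ its conditional variances are
eventually zero. In case (ii), it therefore satisfies Assumption
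\ref{A:noise} with $\Gamma\,\mathbb I_A$. Since $\mathsf P(A)\to1$ as
$K\to\infty$, the conclusions pass to $M$.

(i) Doob's inequality gives $\E\max_{k\le n}\|M_k\|^2\le4Kn$, so the
first bound follows from Lemma \ref{L:growth}. The second follows from
$\E\|\bar m(v)\|\le\sqrt K\,e^{-v/2}$.

(ii) Let $\kappa(s)=e^{-(2\rho-1)s}(1+s)^{2\nu-2}$ and $n\ge3$. The
integral and the maximum of $\kappa$ over $[0,u]$ are at most
$C\sigma_n^2$. For fixed $v_0$, its maximum over $[u-v_0,u]$ is
$o(\sigma_n^2)$.

Both conditions in \eqref{HH} follow from one averaging rule. If
$n^{-1}\sum_{k\le n}y_k\to y$ a.s.\ or in $L_1$, and $F$ is a
deterministic scalar $C^1$ function with $|F|+|F'|\le C\kappa$, then
\begin{equation}\label{average}
\sum_{k=1}^n\frac{y_k}kF\Big(\log\frac nk\Big)
=y\int_0^uF(s)\,ds+o_P(\sigma_n^2).
\end{equation}
To see this, replace $\bar y$ by $y$ on the right of \eqref{sum}. The
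result is $y\int_0^uF+yF(u)$, where $F(u)=o(\sigma_n^2)$. The error is
at most
\[
C|\bar y(u)-y|+C\int_0^u|\bar y(v)-y|\,\kappa(u-v)\,dv .
\]
The integral over $[0,v_0]$ is $o(\sigma_n^2)$ a.s. The rest is at
most $C\sigma_n^2\sup_{v\ge v_0}|\bar y(v)-y|$, and its mean is at
most $C\sigma_n^2\sup_{v\ge v_0}\E|\bar y(v)-y|$. One of these suprema
tends to $0$ as $v_0\to\infty$, which proves \eqref{average}.

Now fix $t\in\mathbb R^d$ and put
\[
f(s)=e^{-sB}t\tp,\qquad
X_{nk}=\frac{\Delta M_k\,f(\log(n/k))}{\sigma_n\sqrt k}.
\]
Then $\sum_kX_{nk}=\sqrt n\,\zeta_nt\tp/\sigma_n$ and
$\|f\|^2+\|f'\|^2\le C\kappa$. Apply \eqref{average} with
$y_k=(V_k)_{ij}$ and $F=f_if_j$, and sum over $i,j$. This gives the
first condition in \eqref{HH}, with $\tau^2=t\Sigma t\tp$.

For the second condition, note that
\[
X_{nk}^2\le C\,\frac{\|\Delta M_k\|^2}{k}\,
\frac{\kappa(\log(n/k))}{\sigma_n^2},
\]
and that the last factor is bounded. So $|X_{nk}|\ge\varepsilon$
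implies $\|\Delta M_k\|\ge\eta\sqrt k$, for some $\eta>0$ independent
of $n$ and $k$. The second sum in \eqref{HH} is thus at most
\[
\frac C{\sigma_n^2}\sum_{k=1}^n\frac{y_k}k\,
\kappa\Big(\log\frac nk\Big),\qquad
y_k=\E\big[\|\Delta M_k\|^2\,
\mathbb I\{\|\Delta M_k\|\ge\eta\sqrt k\}\mid\F_{k-1}\big].
\]
Grouping the indices $2^{j-1}<k\le2^j$ and using \eqref{lindeberg}, we
get
\[
\sum_{k=1}^ny_k\le\sum_{j\ge0:\ 2^j<2n}2^jL_{2^j}(\eta/2)=o(n)
\quad\text{a.s. or in }L_1 .
\]
Now \eqref{average} with $F=\kappa$ and $y=0$ gives the second
condition. As $t$ is arbitrary, (ii) follows from the martingale CLT.
\end{proof}

\end{document}
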